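# Finding Core-Stable Allocations with Parallel NP Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Hatschka and Simola asked how hard it is to compute a core-stable allocation of a partitioned combinatorial optimization game, and whether logarithmically many NP queries suffice. We approach this through a theorem on all linear programs with $n$ bounded variables and an NP-recognizable, possibly exponential, set of constraints. An exact feasible point can be found in deterministic polynomial time with $O(\log n)$ rounds of parallel NP queries. One round suffices with $O(\log^2 n)$ random bits and zero error, or deterministically if $\mathrm E$ requires circuits of exponential size. Under this hypothesis, finding a core allocation of a partitioned vertex cover or dominating set game is $\mathrm{FP}^{\mathrm{NP}}_{\|}$-complete. Approximating one to inverse-polynomial accuracy is $\mathrm{FP}^{\mathrm{NP}}_{\|}$-complete unconditionally.

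Conversely, the feasible region of every such linear program is an affine image of the core of a partitioned vertex cover, dominating set, or matching game with at most three items per agent. For each of these games, logarithmically many queries suffice if and only if $\mathrm{FP}^{\mathrm{NP}[\log]}=\mathrm{FP}^{\mathrm{NP}}_{\|}$, which would imply $\mathrm{NP}=\mathrm{RP}$.

## 1 Introduction

In a *combinatorial optimization game*, the worth of a coalition is the optimum of a problem on the resources of its members [11]. In the *partitioned* games (PCOGs) of Chen, Hatschka and Simola [8], an agent may hold many vertices or edges, as a country holds many patient–donor pairs in international kidney exchange [4]. The agents seek an allocation in the *core*, that is, one on which no coalition can improve.

Chen et al. prove that core existence is $\Theta_2^{\mathrm P}$-complete for vertex cover and dominating set. Their first open problem is the complexity of *finding* a core allocation. They observe hardness for $\mathrm{FP}^{\mathrm{NP}[\log]}$ and ask whether this is tight.

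The standard way to find one is the ellipsoid method or constraint generation. It solves polynomially many NP-hard separation problems, each depending on the previous answers. This dependence looks hard to avoid, because a core can be exponentially thin in unknown directions. A small change in one agent's share can then force changes in all the others. We show that almost all of the dependence can be removed.

**Main Contributions.** A *round* is a batch of NP queries asked in parallel. Hypothesis (E) is the circuit lower bound for $\mathrm E$ under which $\mathrm P=\mathrm{BPP}$; see Section 2.3.

- **Succinct linear programs (Theorem 1).** Suppose a circuit generates the constraints of a polytope in $[0,1]^n$. We find a point in it in deterministic polynomial time with $O(\log n)$ rounds. One round suffices with $O(\log^2 n)$ random bits, in quasi-polynomial time, or under (E). This applies to the core of any game whose coalition values are optima of an NP optimization problem, provided that the value of the grand coalition is polynomially bounded or efficiently computable.
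- **Universality (Theorem 2).** Every such polytope is an affine image of the core of a polynomial-size vertex cover, dominating set, or matching PCOG with at most three items per agent. An algorithm for these games must therefore solve the general problem.
- **Core search (Theorems 3 and 4).** For these three games, the bound $\mathrm{FP}^{\mathrm{NP}[\log]}$ is not attained unless $\mathrm{NP}=\mathrm{RP}$. Table 1 gives the resulting classification.

| Task | MinVC, MinDS | MaxMatch |
|---|---|---|
| Core existence | $\Theta_2^{\mathrm P}$-complete [8] | coNP-complete [4, 8] |
| Vector within $1/\mathrm{poly}$ of the core | $\mathrm{FP}^{\mathrm{NP}}_{\Vert}$-complete | in $\mathrm{FP}^{\mathrm{NP}}_{\Vert}$ |
| Core allocation | $\mathrm{FP}^{\mathrm{NP}}_{\Vert}$-hard; $O(\log n)$ rounds | equivalent to Succinct LP; $O(\log n)$ rounds |
| Core allocation, assuming (E) | $\mathrm{FP}^{\mathrm{NP}}_{\Vert}$-complete | in $\mathrm{FP}^{\mathrm{NP}}_{\Vert}$ |
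| Linear optimization over the core | $\mathrm{FP}^{\mathrm{NP}}$-complete | $\mathrm{FP}^{\mathrm{NP}}$-complete |

*Table 1. Results for $n$ agents. Entries without a citation are proved here.*

The algorithm has two parts. A single number of logarithmic length lets an NP machine approximate the largest ellipsoid in the core, in that ellipsoid's own norm. Different witnesses give different approximations, so we then round them all to one common matrix. This takes $O(\log n)$ stages, however thin the core is.

**Related Work.** Short certificates for an empty core go back to Malizia et al. [23]; see also Greco et al. [13]. Chen et al. [8] combine such certificates with a hint giving the optimum of the grand coalition. We add a second hint, a volume. For partitioned matching games, Benedek et al. [4] show that finding a core allocation is polynomial with two vertices per agent and coNP-hard with three. Recent work treats the nucleon of these games [1], stability in cooperative integer programming games [22], and exact linear programming by sequential separation [10]. We know of no earlier deterministic polynomial-time algorithm for core search that uses polylogarithmically many rounds.

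For arbitrary NP witnesses, one round suffices with randomness [3, 9], or under lower bounds against circuits with SAT gates [20]. Hypothesis (E) concerns only ordinary circuits. Relative to an oracle, one deterministic round does not suffice for arbitrary witnesses [6]; see also [5]. Our deterministic results use convexity in place of random isolation.

Rounding on a shifted grid is due to Saks and Zhou [24] and is also used in replicable learning [12]. Our block recursion follows the pattern of Seysen's reduction of triangular matrices [26]. Covering a list of possible oracle answers is an idea of Jenner and Torán [16]. Theorem 2 is in the spirit of Kalai and Zemel's representation of totally balanced games by flows [18], which need not have polynomial size.

**Paper Outline.** Section 2 gives definitions and tools. Section 3 treats succinct linear programs, and Section 4 treats the three games. Section 5 states what remains open.

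## 2 Preliminaries

We write $\alpha(S)=\sum_{i\in S}\alpha_i$. The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm, and $\mathbb B$ is the unit ball.

### 2.1 Cooperative Games and Core Stability

Let $N$ be a set of $n$ agents. A *minimization game* has costs $c(S)\ge0$ for $S\subseteq N$, with $c(\emptyset)=0$. Its *core* consists of all $\alpha\in\mathbb R_{\ge0}^N$ with $\alpha(N)=c(N)$ and $\alpha(S)\le c(S)$ for all $S$. A *maximization game* has values $\nu(S)\ge0$, and the coalition inequalities are reversed.

> **Core Search**
> **Input:** A game.
> **Task:** Output a rational core allocation, or report that the core is empty.

The *approximate* version also receives $1/\varepsilon$ in unary. It may output any vector within $\ell_\infty$-distance $\varepsilon$ of a core allocation.

### 2.2 Partitioned Combinatorial Optimization Games

The *items* of an unweighted graph are partitioned among the agents, and a coalition works on the subgraph induced by its items.

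- In PCOG-MinVC, the items are edges, and the cost is the vertex cover number.
- In PCOG-MinDS, the items are vertices, and the cost is the domination number.
- In PCOG-MaxMatch, the items are vertices, and the value is the matching number.

The largest number of items held by one agent is $c_{\max}$. We omit the fourth game of [8], the spanning tree game, where Core Search is polynomial.

More generally, a class of games is *NP-valued* if each coalition's cost or value is the optimum of a nonnegative integer objective over a nonempty set of solutions of polynomial length. Feasibility and the objective must be computable in polynomial time.

### 2.3 Search Classes

The classes $\mathrm{FP}^{\mathrm{NP}[\log]}\subseteq\mathrm{FP}^{\mathrm{NP}}_{\|}\subseteq\mathrm{FP}^{\mathrm{NP}}$ contain the functions computable in polynomial time with, respectively, logarithmically many NP queries, one round, and unrestricted queries. Queries return only yes or no. Equality of the first two classes implies $\mathrm{NP}=\mathrm{RP}$ [25].

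A search problem belongs to a class if some function in the class solves it. Hardness refers to *metric reductions* [21]: polynomial time with one call, correct for every valid answer to that call. A *zero-error* algorithm is never wrong and gives up with probability at most $1/2$.

> **Hypothesis (E).** Some language in $\mathrm E=\mathrm{DTIME}(2^{O(k)})$ needs circuits of size $2^{\Omega(k)}$ at all large lengths $k$.

Under (E), one can list in time $\mathrm{poly}(s)$ a set of strings containing an accepted input of every circuit of size $s$ that accepts at least half of its inputs [15].

We use the following standard counting argument [7].

**Lemma 1.** *A polynomial-time algorithm with a constant number of rounds can be simulated with one round.*

*Proof.* It suffices to merge two rounds. Ask the first-round queries. In parallel, ask for every $k$ and $i$: are there $k$ first-round queries that are yes-instances, such that answering yes to exactly these makes the $i$-th second-round query a yes-instance? These are NP questions. For the true number $k$ of yes-answers, they give the correct second-round answers. ∎

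### 2.4 Succinct Linear Programs and Ellipsoids

> **Succinct LP**
> **Input:** A Boolean circuit $C$ mapping each input string $z$ to $(a_z,b_z)\in\mathbb Z^n\times\mathbb Z$, written in binary.
> **Task:** Output a rational point of $P(C)=\{x\in[0,1]^n: a_z\cdot x\le b_z\text{ for all }z\}$, or report that $P(C)$ is empty.

This covers NP-recognizable constraints of polynomial length: $z$ encodes a constraint and its witness, and invalid strings produce $0\le0$.

The *rows* of $P=P(C)$ are these inequalities together with those of the cube. A *subsystem* is a polytope $Q\supseteq P$ defined by the cube and at most $n(n+3)$ further rows. An NP machine can guess a subsystem.

Every full-dimensional ellipsoid has a unique form $E=c+A\mathbb B$ with $A$ lower triangular and with positive diagonal. Put $\det E=\det A$. A full-dimensional polytope $Q$ contains a unique ellipsoid $J(Q)$ of largest volume. We need three classical facts.

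- **(F1)** $P$ is empty if and only if some subsystem is. A linear inequality is valid on $P$ if and only if it is valid on some subsystem. Both statements follow from Helly's theorem.
- **(F2)** If $P$ is full-dimensional, then $J(Q)=J(P)$ for some subsystem $Q$. Indeed, at most $n(n+3)/2$ contact points certify that $J(P)$ is optimal [2, 17].
- **(F3)** Given explicit rational inequalities for a full-dimensional polytope $Q$ and a rational $\delta\in(0,1)$, one can compute in polynomial time an ellipsoid $E_\delta(Q)\subseteq Q$, with rational $c$ and $A$, such that $\det E_\delta(Q)\ge(1-\delta)\det J(Q)$. This is the convex program of maximizing $\sum_i\log A_{ii}$; see [14, 19].

### 2.5 Structural Observations

**Observation 1.** *For an NP-valued class, given the cost or value $k$ of $N$, one can construct in polynomial time a circuit $C$ such that the core is $\max\{1,k\}\cdot P(C)$.*

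*Proof.* Substitute $\alpha=\max\{1,k\}x$ and impose $\alpha(N)=k$. For every coalition $S$ and each of its solutions, with objective $t$, impose $\alpha(S)\le t$, or $\alpha(S)\ge t$ for maximization. The cube loses no core allocation because $0\le\alpha_i\le k$. ∎

If $k$ is polynomially bounded, one round finds it.

**Observation 2.** *With two rounds, one can decide whether $P(C)$ is empty and otherwise compute its affine hull. Unless $P(C)$ is a point, this yields a full-dimensional instance $C'$ with at most $n$ variables and an affine bijection $\lambda\colon P(C')\to P(C)$.*

*Proof.* By (F1), both emptiness and the statement that a row is tight on all of $P$ are NP properties. If $P\ne\emptyset$, such rows span the equations of its affine hull. The first round tests emptiness and finds the largest number $r$ of linearly independent such rows. Any $r$ independent ones have the same reduced row echelon form. Each bit of that form is therefore the answer to an NP query, which we ask in the second round. Substituting for the pivot variables in all rows, and clearing denominators, gives $C'$. ∎

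## 3 Succinct Linear Programs

**Theorem 1.** *The following hold for Succinct LP with $n$ variables.*

1. *It can be solved in deterministic polynomial time with $O(\log n)$ rounds.*
2. *It can be solved with one round by a zero-error polynomial-time algorithm using $O(\log^2n)$ random bits. It can also be solved with one round in deterministic time $n^{O(\log n)}|C|^{O(1)}$.*
3. *Under (E), it belongs to $\mathrm{FP}^{\mathrm{NP}}_{\|}$.*
4. *If $\mathrm{FP}^{\mathrm{NP}[\log]}=\mathrm{FP}^{\mathrm{NP}}_{\|}$, it belongs to this class.*
5. *Given $1/\varepsilon$ in unary, finding a point within $\ell_\infty$-distance $\varepsilon$ of $P(C)$, or reporting emptiness, belongs to $\mathrm{FP}^{\mathrm{NP}}_{\|}$.*

Let $d=2^h$ be the least power of two exceeding the original number of variables. By Observation 2 and Lemma 1, we may assume that $P=P(C)$ is full-dimensional. The *frame* of an ellipsoid $E=c+A\mathbb B$ is the lower triangular matrix

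$$U(E)=\begin{pmatrix}1&0&0\\c&A&0\\0&0&I\end{pmatrix},$$

where the last block pads it to order $d$. A set of frames is *$\varepsilon$-tight* if $\|U^{-1}U'-I\|\le\varepsilon$ for all its members $U,U'$. Put $U^*=U(J(P))$.

**Approximate Frames.** We first show that ellipsoids of nearly maximum volume have nearly equal frames.

**Lemma 2.** *Let $0<\delta\le(16n)^{-2}$. If ellipsoids $E,E'\subseteq Q$ both have determinant at least $(1-\delta)\det J(Q)$, then*

$$\|U(E)^{-1}U(E')-I\|\le14\sqrt n\,\delta^{1/4}.$$

*Proof.* Apply the triangular affine map taking $E$ to $\mathbb B$. Then $E'$ becomes an ellipsoid $c+A\mathbb B$ with frame $U(E)^{-1}U(E')$. We have $\det A\ge1-\delta$, and every ellipsoid in the image of $Q$ has determinant at most $(1-\delta)^{-1}$.

Let $S=(AA^{\mathsf T})^{1/2}$ have eigenvalues $\sigma_i$. Since $A\mathbb B=S\mathbb B$, convexity puts $c/2+\frac12(I+S)\mathbb B$ inside the image of $Q$. Hence

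$$\prod_i\left(1-\Big(\frac{1-\sigma_i}{1+\sigma_i}\Big)^2\right)=\frac{\det S}{\det\big(\frac12(I+S)\big)^2}\ge(1-\delta)^3.$$

Every factor lies in $(0,1]$, so $|1-\sigma_i|/(1+\sigma_i)\le\sqrt{3\delta}$. It follows that $|1-\sigma_i|\le\eta:=4\sqrt\delta$. Note that $n\eta\le1/4$.

The diagonal entries of $A$ are positive eigenvalues of $A$, so they are at least $1-\eta$. In the Frobenius norm,

$$\|A-I\|_F^2\le n(1+\eta)^2-2n(1-\eta)+n\le5n\eta.$$

The image of $Q$ contains the balls of radius $1-\eta$ around $0$ and $c$. Their convex hull contains an ellipsoid with one semi-axis $1-\eta+\|c\|/2$ and all others $1-\eta$. Thus

$$1+\|c\|/2\le(1-\delta)^{-1}(1-\eta)^{-n}\le1+4n\eta.$$

The required norm is at most $\sqrt{5n\eta}+8n\eta\le7\sqrt{n\eta}$. ∎

**Lemma 3.** *Given $C$ and an integer $1/\varepsilon$ in unary, one round computes an NP description of a nonempty set $\mathcal A$ of rational frames of polynomial length such that $\mathcal A\cup\{U^*\}$ is $\varepsilon$-tight.*

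*Proof.* Choose a rational $\delta$ with $1/\delta=\mathrm{poly}(n/\varepsilon)$ and $14\sqrt n(2\delta)^{1/4}\le\varepsilon/3$. Let $j$ be the largest integer such that some subsystem $Q$ satisfies

$$\det E_\delta(Q)\le(1-\delta)^j.\tag{1}$$

The polytope $P$ has $n+1$ affinely independent vertices of polynomial length, so it contains a ball of radius $2^{-\mathrm{poly}(|C|)}$. Every subsystem contains $P$ and lies in the unit cube. Hence $0\le j\le\mathrm{poly}(|C|)/\delta$, and one round finds $j$.

Let $\mathcal A$ consist of the frames of $E_\delta(Q)$ for all subsystems satisfying (1). The subsystem is the NP witness.

By (F2) and the maximality of $j$, we have $\det J(P)>(1-\delta)^{j+1}$. Every $Q$ satisfying (1) therefore obeys

$$\det J(P)>(1-\delta)\det E_\delta(Q)\ge(1-2\delta)\det J(Q).$$

Apply Lemma 2, with $2\delta$, to $J(P)$ and $E_\delta(Q)$ in both orders. For every $U\in\mathcal A$, both $(U^*)^{-1}U$ and $U^{-1}U^*$ are within $\varepsilon/3$ of $I$. The claim follows from $(1+\varepsilon/3)^2-1\le\varepsilon$. ∎

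The center of any frame in $\mathcal A$ lies in $P$. However, parallel queries for its bits may be answered using different frames. We need all witnesses to produce exactly the same point.

**Canonical Rounding.** Fix an integer $T\ge2$, given in unary, and put

$$\gamma=\frac1{16d},\qquad q=1+\gamma,\qquad\varepsilon=\frac{\gamma}{8T}.$$

Let $\mathcal A$ be the set from Lemma 3. A *seed* is a sequence $s=(s_0,\dots,s_h)$ of *shifts* in $\{0,\dots,T-1\}$. On input $U\in\mathcal A$, stage $\ell$ of the following procedure rounds the consecutive diagonal blocks of order $2^\ell$.

*Stage 0.* Round each diagonal entry $u$ to $q^{\lfloor\log_qu+s_0/T\rfloor}$.

*Stage $\ell\ge1$.* Consider a diagonal block $\begin{pmatrix}U_1&0\\W&U_2\end{pmatrix}$ of $U$ whose halves have been rounded to $V_1,V_2$. Compute

$$Z=V_2^{-1}WU_1^{-1}V_1,\qquad \widehat Z_{ik}=\gamma\lfloor Z_{ik}/\gamma+s_\ell/T\rfloor,$$

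and round the block to $\begin{pmatrix}V_1&0\\V_2\widehat Z&V_2\end{pmatrix}$.

Let $V$ be the final matrix, with indices starting at $0$. The procedure outputs $(V_{10},\dots,V_{n0})/V_{00}$.

**Lemma 4.** *For every $U\in\mathcal A$ and every seed, the procedure takes polynomial time and outputs a point of $P$. Moreover, each block $U_i$ and its rounding $V_i$ satisfy $\|V_i^{-1}U_i-I\|\le1/8$.*

*Proof.* We show by induction that the error after stage $\ell$ is at most $2^{\ell+1}\gamma\le1/8$. After stage 0 it is at most $\gamma$. For a later stage, put $F_i=V_i^{-1}U_i$. Since $V_2ZF_1=W$,

$$\begin{pmatrix}V_1&0\\V_2\widehat Z&V_2\end{pmatrix}^{-1}\begin{pmatrix}U_1&0\\W&U_2\end{pmatrix}=\begin{pmatrix}F_1&0\\(Z-\widehat Z)F_1&F_2\end{pmatrix}.$$

We have $\|Z-\widehat Z\|\le2^{\ell-1}\gamma$ and $\|F_1\|\le2$. The error thus grows by at most $2^\ell\gamma$, as required.

It follows that $\|U^{-1}V-I\|\le1/7$, and so

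$$\|(U^*)^{-1}V-I\|\le\tfrac87(1+\varepsilon)-1\le\tfrac12.$$

The first column of $V$ is therefore $U^*(e_0+v)$, where $e_0$ is the first unit vector and $\|v\|\le1/2$. Writing $J(P)=c+A\mathbb B$, the output is

$$c+A\,\frac{(v_1,\dots,v_n)}{1+v_0}\in J(P)\subseteq P.$$

The floor in stage 0 is the largest integer $k$ with $q^{kT-s_0}\le u^T$. Its absolute value is polynomially bounded, so it can be computed exactly. In later stages, $\|Z\|=\|F_2U_2^{-1}WF_1^{-1}\|\le2\|U^{-1}\|\|U\|$. Each stage multiplies a common denominator of the rounded blocks by at most $16d$. All numbers thus have polynomial length. ∎

A prefix of a seed is *stable* if the blocks computed with it are the same for all $U\in\mathcal A$. The empty prefix is stable. Instability is an NP property, witnessed by two frames.

For the analysis, fix $U_0\in\mathcal A$. After a given prefix, call the next shift *safe* if, on input $U_0$, every argument of a floor in that stage has distance at least $1/(2T)$ from $\mathbb Z$.

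**Lemma 5.** *After any prefix, at most $d^2$ shifts are unsafe. Extending a stable prefix by a safe shift gives a stable prefix.*

*Proof.* A stage has at most $d^2$ floors. Each argument has the form $t+s_\ell/T$, where $t$ does not depend on $s_\ell$. It therefore makes at most one shift unsafe.

Now let the prefix be stable. Any frame in $\mathcal A$ equals $U_0(I+X)$ with $X$ lower triangular and $\|X\|\le\varepsilon$. It suffices to show that passing to this frame changes each argument by at most $2\varepsilon/\gamma=1/(4T)$.

In stage 0, the change is $|\log_q(1+X_{ii})|\le2\varepsilon/\gamma$.

In a later stage, write the relevant blocks of $U_0$ and $X$ as $\begin{pmatrix}U_1&0\\W&U_2\end{pmatrix}$ and $\begin{pmatrix}X_1&0\\Y&X_2\end{pmatrix}$. The new frame has

$$U_1'=U_1(I+X_1),\qquad W'=W(I+X_1)+U_2Y.$$

By stability, $V_1$ and $V_2$ are unchanged. The possibly huge block $W$ now cancels:

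$$Z'-Z=F_2\,Y\,(I+X_1)^{-1}F_1^{-1}.$$

By Lemma 4, this has norm at most $\frac98\cdot\frac{\varepsilon}{1-\varepsilon}\cdot\frac87\le2\varepsilon$. ∎

**Proof of Theorem 1.** To *try* a seed, compute the description of $\mathcal A$ and ask whether the seed is unstable. Also ask, for each position in a fixed-length encoding of the output, whether some frame in $\mathcal A$ produces a $1$ there. If the seed is stable, the answers spell out a point of $P$; otherwise we give up. By Lemma 1, a trial takes one round. Any list of seeds can be tried in the same round.

*Part 1.* Let $T$ be the least power of two with $T\ge2(h+1)d^2$. Given a stable prefix, test all $T$ extensions in one round and keep a stable one, which exists by Lemma 5. After $h+1$ such rounds, try the resulting seed.

*Part 2.* Use the same $T$. With probability at least $1-(h+1)d^2/T\ge1/2$, all shifts of a uniformly random seed are safe, and the seed is then stable. A seed has $(h+1)\log_2T=O(\log^2n)$ bits. Try a random seed, or try all seeds.

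*Part 3.* A polynomial-size circuit with $U_0$ built in can test whether all shifts of a seed are safe. It needs no oracle gates and accepts at least half of the seeds. Under (E), we can list polynomially many seeds that include an accepted one. This requires only a bound on the circuit size, not knowledge of $U_0$. Try all listed seeds.

*Part 4.* Consider the function that maps $C$, $T$ in unary, and a prefix to the set of shifts giving unstable extensions. It lies in $\mathrm{FP}^{\mathrm{NP}}_{\|}$, and so by assumption in $\mathrm{FP}^{\mathrm{NP}[\log]}$. Take $T=\max\{|C|,d^4\}$. By running through all sequences of oracle answers, we list in polynomial time at most $T^\kappa$ candidate sets, including the correct one. Here $\kappa$ is a fixed integer.

Discard the candidates with more than $d^2$ elements. By averaging, some shift belongs to at most a $d^2/T\le T^{-1/2}$ fraction of the remaining candidates. Select it, retain only the candidates containing it, and repeat. After $2\kappa+1$ selections, none remain. Thus every candidate of size at most $d^2$ omits a selected shift.

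If the prefix is stable, the correct set is such a candidate by Lemma 5, so some selected extension is stable. Branching on the selected shifts produces $(2\kappa+1)^{h+1}=d^{O(1)}$ seeds, one of them stable. Trying them all puts the problem in $\mathrm{FP}^{\mathrm{NP}}_{\|}=\mathrm{FP}^{\mathrm{NP}[\log]}$.

*Part 5.* Apply Lemma 3 with accuracy $\varepsilon/2$. Let $c$ be the center of $J(P)$, and let $\lambda$ be the map from Observation 2. The center of each frame in $\mathcal A$ has the form $c'=c+\frac\varepsilon2(x-c)$ with $x\in J(P)$. Both $\lambda(c)$ and $\lambda(x)$ lie in the original unit cube. So does $\lambda(c')$, and $\|\lambda(c')-\lambda(c)\|_\infty\le\varepsilon/2$.

For each coordinate $i$, find by parallel queries the largest multiple $t_i$ of $\varepsilon/2$ such that $\lambda(c')_i\ge t_i$ for some frame in $\mathcal A$. Then $|t_i-\lambda(c)_i|\le\varepsilon$ for every $i$. Lemma 1 merges the rounds. ∎

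**Remark.** If the oracle also returns witnesses, then $O(\log|C|)$ calls suffice. Find $r$ and $j$ by binary search, and request one witness for the affine hull and one frame.

## 4 Partitioned Vertex Cover, Dominating Set, and Matching Games

**Universality.** The core inequalities of these games have coefficients in $\{0,1\}$ and small right-hand sides. They nevertheless express every succinct linear program.

**Theorem 2.** *Let $\Pi\in\{\mathrm{MinVC},\mathrm{MinDS},\mathrm{MaxMatch}\}$. Given $C$, one can construct in polynomial time an instance of PCOG-$\Pi$ with $c_{\max}\le3$ and a rational affine map that sends its core onto $P(C)$. In particular, the core is empty exactly when $P(C)$ is.*

*Proof.* Here $n$ is the number of variables of $C$.

*Step 1: Subset sums.* Put $x_0=1$ and write every row, including those of the cube, as $\sum_{i=0}^na_ix_i\le0$ with $|a_i|<2^{L+1}$ and $L\le|C|$. Let $K=4(n+1)$ and $\theta=1/(K2^L)$.

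Introduce variables $u_{ij},u'_{ij},\bar u_{ij},\bar u'_{ij}$ for $0\le i\le n$ and $0\le j\le L$, together with $e_1,\dots,e_K$ and $g_1,g_2,g_3$. They form a vector $\xi$ with index set $\Lambda$. Impose $\xi(\Lambda)=1$ and

$$\begin{gathered}u_{ij}+\bar u_{ij}=u'_{ij}+\bar u_{ij}=u_{ij}+\bar u'_{ij}=0,\qquad u_{ij}+u'_{ij}+\bar u_{i,j+1}=0\quad(j<L),\\ e_k+\bar u_{0L}=0,\qquad g_1+g_2=g_1+g_3=g_2+g_3=0.\end{gathered}$$

The solutions correspond bijectively to $x\in\mathbb R^n$ through

$$u_{ij}=u'_{ij}=-\bar u_{ij}=-\bar u'_{ij}=2^j\theta x_i,\qquad e_k=1/K,\qquad g_1=g_2=g_3=0.$$

A row becomes $\xi(R)\le0$, where $R$ is formed as follows. For each binary digit $j$ of $|a_i|$ that equals $1$, include $u_{ij}$ if $a_i>0$ and $\bar u_{ij}$ if $a_i<0$.

Let $D$ be the polytope defined by all these conditions. The map $x_i=u_{i0}/\theta$ sends $D$ onto $P(C)$, and every $\xi\in D$ satisfies

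$$1\le\|\xi\|_1\le1+4(n+1)2^{L+1}\theta=3.\tag{2}$$

*Step 2: Sign vectors.* For $\sigma\in\{\pm1\}^\Lambda$, put $\pi(\sigma)=\sigma_{g_1}\sigma_{g_2}\sigma_{g_3}$ and consider the inequality $\sigma\cdot\xi\le\pi(\sigma)$. The two constant sign vectors together express $\xi(\Lambda)=1$.

Every other condition concerns a sum $\xi(R)$, where $R$ contains an even number of $g_1,g_2,g_3$. Let $\sigma^R$ equal $+1$ exactly on $R$, so that $\pi(\sigma^R)=-1$. Given $\xi(\Lambda)=1$, the vectors $\sigma^R$ and $-\sigma^R$ express $\xi(R)\le0$ and $\xi(R)\ge0$, respectively. Thus

$$D=\{\xi:\sigma\cdot\xi\le\pi(\sigma)\text{ for all }\sigma\in\Sigma\}$$

for an NP-recognizable set $\Sigma$.

*Step 3: A symmetric formula.* Identify $+1$ with true. We construct a 3-CNF formula $\Phi(\sigma,\tau)$ such that

$$\sigma\in\Sigma\iff\exists\tau\,\Phi(\sigma,\tau),\qquad\Phi(\sigma,\tau)\iff\Phi(\sigma,-\tau).\tag{3}$$

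Start with a Cook–Levin formula $\Psi(\sigma,z)$ for $\Sigma$ that has three literals per clause, repetitions allowed. Add a variable $r$ and copies $\sigma'_b$ constrained by $\sigma'_b=\sigma_b\oplus r$. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ of $\Psi(\sigma',z)$ by

$$\mathrm{NAE}(\ell_1,\ell_2,w)\wedge\mathrm{NAE}(\neg w,\ell_3,r),$$

where $w$ is new and NAE means "not all equal". When $r$ is false, a suitable $w$ exists exactly if the clause holds. Negating all variables other than $\sigma$ preserves every constraint. Writing each constraint as a conjunction of three-literal clauses gives (3).

*Step 4: Gadgets.* We treat MaxMatch and MinVC together. The graph is a disjoint union of the gadgets below. Let $s_a\in\{0,1\}$ indicate whether a coalition holds item $a$. In a comparator, $|A|\in\{1,2\}$ and $|B|=2$.

| Gadget | MaxMatch graph | MinVC graph | Penalty |
|---|---|---|---|
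| Link $(a,b)$ | edge | path with two edges | $\frac12$ if $s_a\ne s_b$, else $0$ |
| Triangle $(a,b,c)$ | triangle | triangle | $\frac12$ if $s_a+s_b+s_c$ is odd, else $0$ |
| Comparator $(A,B)$ | complete bipartite on $A,B$ | three-edge path or 4-cycle, alternating between $B$ and $A$ | $\max\{0,s(A)-s(B)\}$ |

The matching numbers are $\min\{s_a,s_b\}$, $\lfloor(s_a+s_b+s_c)/2\rfloor$ and $\min\{s(A),s(B)\}$. The vertex cover numbers are given by the same expressions with maxima and a ceiling.

Give weight $1/2$ to each item of a link or triangle. In a comparator, give weight $1$ to the items of $A$ for MaxMatch and to those of $B$ for MinVC, and weight $0$ to the others. Let $\omega(S)$ be the total weight held by $S$, and let $p(S)$ be its total penalty. Then $\nu=\omega-p$ and $c=\omega+p$.

Put $y=\omega-\alpha$ for MaxMatch and $y=\alpha-\omega$ for MinVC. In both games, $\alpha$ is in the core exactly when

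$$y(N)=p(N),\qquad y(S)\le p(S)\quad\text{for all }S\subseteq N.\tag{4}$$

Nonnegativity of $\alpha$ is implied, since (4) gives $\alpha_i\ge\nu(\{i\})$ or $\alpha_i\ge c(N)-c(N\setminus\{i\})$, respectively.

*Step 5: The game.* Fix a variable $t$ of $\Phi$. Create the following gadgets, whose items are distinct and are labelled by literals.

- For every variable $b\ne t$, create the comparators $(\{b,\neg b\},\{t,\neg t\})$ and $(\{t,\neg t\},\{b,\neg b\})$.
- For every clause $\ell_1\vee\ell_2\vee\ell_3$, create the comparator $(\{\neg\ell_1\},\{\ell_2,\ell_3\})$.
- Create one triangle $(g_1,g_2,g_3)$.

Give each of these items its own agent. Every literal labels at least two agents. Arrange them in a ring and join consecutive agents by a link, using two links if the ring has two agents. Each agent now owns three items.

A coalition that splits a ring or violates a comparator has penalty at least $1$. Any other coalition is a set of literals containing equally many literals of every variable. It is therefore $\emptyset$, $N$, or a satisfying assignment $S_{\sigma,\tau}$ of $\Phi$. For all coalitions of these three kinds, only the triangle contributes to the penalty:

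$$p(\emptyset)=0,\qquad p(N)=\tfrac12,\qquad p(S_{\sigma,\tau})=\tfrac14(1+\pi(\sigma)).$$

Let $y_\ell$ be the sum of $y$ over the ring of literal $\ell$, and define $\xi_b=2(y_b-y_{\neg b})$ for every variable $b$. If $y(N)=1/2$, then

$$y(S_{\sigma,\tau})=\tfrac14\big(1+(\sigma,\tau)\cdot\xi\big).\tag{5}$$

We claim that $y\mapsto\xi|_\Lambda$ sends the solutions of (4) onto $D$.

Suppose that $y$ satisfies (4), and let $\sigma\in\Sigma$. By (3), there is a $\tau$ for which both $(\sigma,\tau)$ and $(\sigma,-\tau)$ satisfy $\Phi$. Averaging their two inequalities and using (5) gives $\sigma\cdot\xi|_\Lambda\le\pi(\sigma)$. Hence $\xi|_\Lambda\in D$.

Conversely, take $\xi\in D$, extend it by zeros, and put $\mu=\|\xi\|_1$. Set

$$y_b=\tfrac14\big(|\xi_b|/\mu+\xi_b\big),\qquad y_{\neg b}=\tfrac14\big(|\xi_b|/\mu-\xi_b\big),$$

assigning each amount to one agent of its ring and zero to the others. This vector maps to $\xi$ and has $y(N)=1/2$. By (5), it meets the inequalities of all satisfying assignments. By (2), its positive entries sum to $(1+\mu)/4\le1$, so it also meets those of all coalitions with penalty at least $1$. This proves the claim, and with it the theorem for MinVC and MaxMatch.

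*Step 6: Dominating set.* We use the reduction from vertex cover in [8]. Take the MinVC game just constructed, on a graph $G$. Turn each edge of $G$ into a vertex with the same owner, adjacent to the two endpoints of that edge. Make $V(G)$ a clique, and give each of its vertices to a new agent. Let $M$ be the set of new agents and $c'$ the domination cost.

Replacing edge-vertices by endpoints turns a dominating set into a vertex cover. Thus $c'(S\cup M')\ge c(S)$ for $S\subseteq N$ and $M'\subseteq M$. Equality holds if $M'=M$ and $S\ne\emptyset$, because a vertex cover is then a dominating set. Every MinVC core allocation, extended by zeros, is therefore a MinDS core allocation.

Conversely, let $\alpha'$ be a MinDS core allocation. Define $\alpha$ by moving $\alpha'(M)\ge0$ to one fixed old agent. Then $\alpha(N)=c(N)$, and $\alpha(S)\le\alpha'(S\cup M)\le c(S)$ for $S\ne\emptyset$. This linear map sends the MinDS core onto the MinVC core. ∎

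**Core Search.** By Observation 1 and Lemma 1, Parts 1–4 of Theorem 1 hold for Core Search in every NP-valued class whose grand coalition has a polynomially bounded or polynomial-time computable optimum. Part 5 holds when that optimum is polynomially bounded. Thus all five parts apply to our three games, with $n$ the number of agents. We now add the lower bounds.

**Theorem 3.**

1. *For PCOG-MinVC and PCOG-MinDS, approximate Core Search is $\mathrm{FP}^{\mathrm{NP}}_{\|}$-complete. Exact Core Search is $\mathrm{FP}^{\mathrm{NP}}_{\|}$-hard, and it is complete under (E). Both lower bounds hold for games with a nonempty core.*
2. *For PCOG-MaxMatch, Core Search is equivalent to Succinct LP under metric reductions, even if $c_{\max}\le3$.*
3. *For each of the three games, Core Search belongs to $\mathrm{FP}^{\mathrm{NP}[\log]}$ if and only if $\mathrm{FP}^{\mathrm{NP}[\log]}=\mathrm{FP}^{\mathrm{NP}}_{\|}$. The same holds when $c_{\max}\le3$.*

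*Proof.* The upper bounds were just established.

For Part 1, convert the queries of an $\mathrm{FP}^{\mathrm{NP}}_{\|}$ computation into Vertex Cover instances $(G_i,k_i)$. Take the disjoint union of the graphs and let agent $i$ own $G_i$. The game is additive, so its only core allocation lists the vertex cover numbers of the $G_i$. Any vector within distance $1/3$ of it determines all the answers. The argument for Dominating Set is identical.

Part 2 follows from Theorem 2 and Observation 1, since a maximum matching is computable in polynomial time.

For Part 3, suppose that Core Search with $c_{\max}\le3$ is in $\mathrm{FP}^{\mathrm{NP}[\log]}$. By Theorem 2, so is Succinct LP. Given formulas $\varphi_1,\dots,\varphi_m$, find the number $k$ of satisfiable ones by binary search. On $[0,1]^m$, impose $\sum_ix_i\le k$, and impose $x_i\ge1$ for every satisfying assignment of $\varphi_i$. The only feasible point is the vector of answers to the $m$ queries. Hence logarithmically many queries simulate a whole round. ∎

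The upper bounds use the freedom to return any core allocation. Prescribing an objective restores the full power of adaptive queries.

**Theorem 4.** *For each of the three games, finding a core allocation that minimizes a given linear function, or reporting an empty core, is $\mathrm{FP}^{\mathrm{NP}}$-complete. Hardness holds even if $c_{\max}\le3$ and the core is nonempty.*

*Proof.* An NP oracle computes the optimum of the grand coalition and finds violated rows, so the ellipsoid method gives membership [14].

For hardness, let $\varphi$ have $m$ variables. On $[0,1]$, impose $2^mx\ge z$ for every satisfying assignment $z$, read as a binary number. This polytope contains $1$. Its least point determines the lexicographically largest satisfying assignment, if there is one, and finding that assignment is $\mathrm{FP}^{\mathrm{NP}}$-complete [21]. By Theorem 2, minimizing $x$ amounts to minimizing an affine function over a core. ∎

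## 5 Conclusion

For partitioned vertex cover, dominating set, and matching games, finding a core allocation needs more than logarithmically many NP queries unless $\mathrm{NP}=\mathrm{RP}$, but only logarithmically many rounds. The upper bound holds for all succinct linear programs, and these games already encode all such programs with three items per agent.

We have not proved that *exact* Core Search is in $\mathrm{FP}^{\mathrm{NP}}_{\|}$ without a hypothesis. Our unconditional one-round algorithms need a few random bits, quasi-polynomial time, or an inverse-polynomial error. An explicit polynomial-size list of seeds that always contains a stable one would close this gap. That question concerns only the rounding of triangular matrices and involves neither games nor oracles.
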